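# Neighborhood Overlaps Stop at Factor 3 for the Min Max Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well min max correlation clustering can be approximated by comparing neighborhoods. A *$q$-overlap algorithm* is given an upper bound $\phi$ on the optimal objective value and the size of every intersection of at most $q$ closed neighborhoods. For every fixed $q$ and $\varepsilon>0$ and all large $\phi$, we show that no such algorithm can guarantee objective value $(3-\varepsilon)\phi$, even with randomness and unlimited time. The bound persists if the algorithm may read the neighborhood of every vertex of degree at least $3\phi$ and check its answer, as Roche's 3-approximation does. That algorithm is therefore optimal for the information it uses. We also give a deterministic 4-overlap algorithm with objective value at most $3\phi+7\phi^{3/4}$, and a randomized 2-overlap algorithm with objective value $3\phi+O(\sqrt{\phi\log n})$. Thus, for every fixed $q\ge4$, the best guarantee of a $q$-overlap algorithm is $(3+o(1))\phi$ as $\phi\to\infty$. The lower bound is unconditional, but does not apply to algorithms with unrestricted access to the edges.

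## 1 Introduction

In correlation clustering, introduced by Bansal, Blum, and Chawla [3], each pair of vertices carries a positive or a negative label. A partition of the vertices disagrees with the positive pairs that it separates and with the negative pairs that it keeps together. Puleo and Milenkovic [13] proposed minimizing the largest number of disagreements at any one vertex. This is the min max correlation clustering problem. It gives a guarantee to every vertex, which the total number of disagreements does not.

The first algorithms rounded a linear program, with ratios 48 by Puleo and Milenkovic [13], 7 by Charikar, Gupta, and Schwartz [6], and 5 by Kalhan, Makarychev, and Zhou [12]. Later algorithms count common neighbors instead. Davies, Moseley, and Newman [8] obtained ratio 40 from a metric defined by these counts. Heidrich, Irmai, and Andres [11] obtained ratio 4 by showing that, when $OPT\le\phi$, the counts determine the optimal cluster of every vertex of degree at least $4\phi$. Roche [14] reached ratio 3, and Cao, Roche, and Su [5] gave nearly linear time, parallel, and streaming versions with ratio $3+\varepsilon$. On the negative side, Chatziafratis, Gupta, and Lee [7] proved that ratios below $4/3$ are NP-hard.

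Roche's procedure for a guess $\phi$ accesses the graph in three ways. It counts common neighbors, it reads the neighborhoods of some vertices of degree at least $3\phi$, and it checks the objective value of its output. Its analysis also uses intersections of three neighborhoods. This raises the question of whether sharper use of such counts, perhaps over larger groups of vertices, can lower the ratio again.

We show that it cannot. Theorem 4.1 gives a lower bound of $3-\varepsilon$ for all algorithms with these three kinds of access, even if they know all $q$-wise intersection sizes for an arbitrary fixed $q$. For fixed $q$ and $\varepsilon$ and large $\phi$, beating this bound on $n$ vertices takes $\Omega(\varepsilon n/\phi)$ further bits of information about the graph. This is a limit on the method and is not an NP-hardness result.

Conversely, Theorem 8.1 shows that, given $\phi$, the counts alone achieve $3\phi$ plus an additive error, without reading any edge. The error is $o(\phi)$ for $q\ge4$. It is also $o(\phi)$ for $q=2$ if we allow randomness and $\phi/\log n\to\infty$. The best earlier guarantee we know from counts alone is $4\phi$ [11].

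It is known that different graphs can have the same common-neighbor counts (see Azogagh et al. [2]), or even the same multiset of neighborhoods (see Aigner and Triesch [1] and Hammack and Mullican [10]). From the latter work we borrow the idea of twisting neighborhoods by a permutation. Our graphs must in addition all have good clusterings, while no one clustering is good for many of them.

## 2 Technical Overview

The lower bound hides a perfect matching on blocks of about $\phi$ vertices. Matched blocks are completely joined to each other, and each matched pair is a cluster of cost about $\phi$. Overlaps reveal the blocks, since two vertices of one block have almost the same neighbors. They do not reveal which block those neighbors lie in.

We add $k$ *test vertices*, each adjacent to three blocks, two of which are matched. A test vertex costs about $\phi$ if it joins its matched pair, and about $3\phi$ as a singleton. One test vertex, whose identity is hidden, has an exceptional neighborhood, which can take either of two forms. To be prepared for both forms, its cluster must contain part of two special blocks. These blocks are too small to prepare many test vertices at once.

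The remaining challenge is that the test vertices give the matching away, since they are themselves common neighbors. We hide their contribution exactly by adding *masking vertices* of degree about $\phi$ or less. For this we use a device from design theory, due to Graver and Jurkat [9] and Wilson [15]: solve the counting equations with signed multiplicities, then add copies of a symmetric family to remove the signs.

For the upper bound, we collect the vertices whose neighborhoods are close to that of a high-degree vertex. This candidate set contains an optimal cluster and possibly some intruders. Our main observation is that a single intruder forces the candidate set, together with the intruder's neighborhood, to have at most $4\phi$ vertices. A larger candidate set is therefore an optimal cluster. In a smaller one we do not try to identify the intruders. We cut the set evenly in two, which costs each vertex about $3\phi$ or less.

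## 3 Preliminary Definitions

We identify an instance with its graph $G$ of positive edges, on a set $V$ of $n$ vertices. Throughout, $\phi$ is a positive integer and $[k]=\{1,\dots,k\}$. We freely use the triangle inequality $|A\Delta C|\le|A\Delta B|+|B\Delta C|$.

**Definition 1.** Let $N[v]$ consist of $v$ and its neighbors. For a clustering $\mathcal C$, let $C_v$ be the cluster containing $v$, and define
$$\rho_{\mathcal C}(v)=|N[v]\Delta C_v|,\qquad \mathrm{obj}(\mathcal C)=\max_v\rho_{\mathcal C}(v),\qquad OPT=\min_{\mathcal C}\mathrm{obj}(\mathcal C).$$

**Definition 2.** Let $V_{high}=\{v:|N[v]|>3\phi\}$. Vertices $u,w$ are *similar* if $|N[u]\Delta N[w]|\le2\phi$.

**Definition 3.** The *overlap* of a nonempty set $Q\subseteq V$ is $\mathrm{ov}(Q)=\left|\bigcap_{v\in Q}N[v]\right|$. A *$q$-overlap algorithm* receives $V$, an integer $\phi\ge OPT$, and $\mathrm{ov}(Q)$ for every $Q$ with $1\le|Q|\le q$. It outputs a clustering of $V$.

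For $q\ge2$, such an algorithm knows all degrees and all values $|N[u]\Delta N[w]|$.

The bound $\phi$ is part of the input because overlaps cannot estimate $OPT$. Two cliques of size $t$ joined by a perfect matching $\sigma$ have $OPT\le1$. Replacing every $N[v]$ by $\sigma(N[v])$ preserves all overlaps and gives $K_{t,t}$. There $OPT\ge t-1$, as a vertex on the larger side of any cluster shows.

## 4 Construction

Fix integers $q\ge2$, $k\ge2$, and $h\ge1$, and let $b=qh$.

**Blocks.** Let $J=\{\pm1,\dots,\pm k\}$, $I=J\cup\{0,\infty\}$, and $m=|I|=2k+2$. Let $U=I\times[b]$, with *blocks* $X_i=\{i\}\times[b]$. Divide $[b]$ into $q$ intervals of length $h$. This divides each block into $q$ *cells*. A *small set* is a union of at most $q$ cells, possibly from different blocks, so it has at most $b$ elements. A permutation $\pi$ of $I$ acts on $U$ by $\pi(i,a)=(\pi(i),a)$, and it permutes the small sets.

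**Test and masking vertices.** For $d\in[k]$, let
$$T_d=X_0\cup X_d\cup X_{-d}.$$
Define integers $\alpha_q,\dots,\alpha_0$, in this order, by
$$\sum_{\ell=t}^{q}\binom{3q-t}{\ell-t}\alpha_\ell=1\qquad(t=q,\dots,0).\tag{4.1}$$
This is possible because $\alpha_t$ has coefficient 1 in equation $t$. For a small set $S$ made of $\ell$ cells, let
$$\beta(S)=\alpha_\ell\cdot|\{d\in[k]:S\subseteq T_d\}|,$$
and let $\lambda=\max_S|\beta(S)|$. We create a set $Y$ of new vertices, each with an associated set $R_y\subseteq U$:

- For each $d\in[k]$, there is one *test vertex* $y_d$, with $R_{y_d}=T_d$.
- For each small set $S$, there are $\lambda-\beta(S)$ *masking vertices* $y$, with $R_y=S$.

Note that $|Y|$ depends on $q$ and $k$, but not on $h$.

**The graphs.** For $j\in J$, let $\pi_j$ be the involution of $I$ that swaps
$$0\leftrightarrow j,\qquad \infty\leftrightarrow -j,\qquad d\leftrightarrow -d\quad(d\in[k],\ d\ne|j|).$$
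The graph $G_j$ has vertex set $U\cup Y$ and the following edges:

- Distinct $(i,a),(i',a')\in U$ are adjacent if $i'=\pi_j(i)$ or $a'=a$.
- Each $y\in Y$ is adjacent to every vertex of $\pi_j(R_y)$.
- $Y$ is a clique.

In particular, the neighbors of $y_d$ in $U$ form the set
$$\pi_j(T_d)=\begin{cases}X_j\cup X_0\cup X_\infty&\text{if }d=|j|,\\ X_j\cup X_d\cup X_{-d}&\text{if }d\ne|j|.\end{cases}\tag{4.2}$$

**Theorem 4.1.** *Let $q\ge2$ and $0<\varepsilon<1$. For every $\phi\ge\phi_0(q,\varepsilon)$ and every integer $r\ge1$, there is a distribution over graphs on a common set of $n$ vertices, with $r\phi\le n\le20r\phi/\varepsilon$, such that the following hold.*

*(a) Every graph in the distribution has $OPT\le\phi$ and $V_{high}=\emptyset$.*

*(b) Consider any randomized $q$-overlap algorithm that may also read $N[v]$ for all $v\in V_{high}$ and adaptively ask $s$ arbitrary yes/no questions about the graph. It outputs a clustering with objective value at most $(3-\varepsilon)\phi$ with probability at most*
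$$2^s(3/4)^r\le2^{\,s-\varepsilon n/(50\phi)}.$$

*Proof.* The next three sections establish the following statements.

1. (Equal Overlaps). For $1\le|Q|\le q$, the value $\mathrm{ov}(Q)$ is the same in every $G_j$.
2. (Small Optimum). If $\phi\ge b+m+|Y|$, then every $G_j$ has $OPT\le\phi$ and $V_{high}=\emptyset$.
3. (No Common Clustering). A clustering of $U\cup Y$ has objective value below $(3-4/k)b$ in $G_j$ for at most three quarters of the indices $j\in J$.

Take $k=\lceil8/\varepsilon\rceil$, so that $m\le20/\varepsilon$. Let
$$\phi_0=6(m+|Y|+q)/\varepsilon,\qquad h=\lfloor(\phi-m-|Y|)/q\rfloor.$$
Then $b+m+|Y|\le\phi$ and $b\ge(1-\varepsilon/6)\phi$. Hence
$$(3-4/k)b\ge(3-\varepsilon/2)(1-\varepsilon/6)\phi>(3-\varepsilon)\phi.$$

Let $G$ be the disjoint union of $G_{j_1},\dots,G_{j_r}$, where the indices are independent and uniform in $J$. Then $n=r(mb+|Y|)$ lies between $r\phi$ and $rm\phi$. Small Optimum gives (a).

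Fix a clustering of the $n$ vertices. Restricting it to one of the $r$ copies does not increase any disagreement in that copy. By No Common Clustering and independence, its objective value in $G$ is at most $(3-\varepsilon)\phi$ with probability at most $(3/4)^r$.

Now fix the random choices of the algorithm. A set meeting two copies has overlap 0. So, by Equal Overlaps, the algorithm's input does not depend on $j_1,\dots,j_r$. By (a), there are no neighborhoods it may read. Its output is therefore determined by the $s$ answers, and is one of at most $2^s$ fixed clusterings. A union bound, followed by averaging over the random choices, gives $2^s(3/4)^r$. The last inequality holds because $r\ge\varepsilon n/(20\phi)$ and $\log_2(4/3)>2/5$. □

The questions in Theorem 4.1 can simulate other kinds of access. Evaluating the objective value of a clustering, or learning $OPT$ exactly, takes $\lceil\log_2n\rceil$ questions. On these graphs, reading the whole neighborhood of any vertex takes $\lceil\log_2 2k\rceil$ questions, since it suffices to learn the index of its copy. So, for fixed $q$ and $\varepsilon$, reading $o(n/\phi)$ freely chosen neighborhoods does not help.

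## 5 Equal Overlaps

For $F\subseteq U$, let $f(F)=|\{y\in Y:F\subseteq R_y\}|$. We first show that the masking vertices make this count symmetric.

**Lemma 5.1.** *If $|F|\le q$, then $f(\pi(F))=f(F)$ for every permutation $\pi$ of $I$.*

*Proof.* Suppose that $F$ meets exactly $t$ cells, so $t\le q$. Each $T_d$ consists of $3q$ cells. If $F\subseteq T_d$, then for $t\le\ell\le q$ there are exactly $\binom{3q-t}{\ell-t}$ small sets $S$ with $\ell$ cells and $F\subseteq S\subseteq T_d$. If $F\not\subseteq T_d$, there are none. By (4.1),
$$\sum_{S\supseteq F}\beta(S)=|\{d:F\subseteq T_d\}|,$$
where $S$ ranges over small sets. Therefore
$$f(F)=|\{d:F\subseteq T_d\}|+\sum_{S\supseteq F}(\lambda-\beta(S))=\lambda\cdot|\{S\text{ small}:S\supseteq F\}|.$$
The last expression is invariant, because $\pi$ permutes the small sets. □

**Theorem 5.1.** *For $1\le|Q|\le q$, the value $\mathrm{ov}(Q)$ in $G_j$ does not depend on $j$.*

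*Proof.* For $x=(i,a)\in U$, define $R_x=X_i\cup(I\times\{a\})$. Then every $v\in U\cup Y$ satisfies
$$N[v]\cap U=\pi_j(R_v).$$
So $U$ contributes $\left|\bigcap_{v\in Q}R_v\right|$ to $\mathrm{ov}(Q)$.

Since $Y$ is a clique, a vertex $y\in Y$ lies in $\bigcap_{v\in Q}N[v]$ exactly when $Q\cap U\subseteq\pi_j(R_y)$. As $\pi_j$ is an involution, there are $f(\pi_j(Q\cap U))$ such vertices. By Lemma 5.1,
$$\mathrm{ov}(Q)=\Big|\bigcap_{v\in Q}R_v\Big|+f(Q\cap U),$$
which does not involve $j$. □

## 6 Small Optimum

**Theorem 6.1.** *If $\phi\ge b+m+|Y|$, then $G_j$ has $OPT\le\phi$ and $V_{high}=\emptyset$.*

*Proof.* Form one cluster $X_i\cup X_{\pi_j(i)}$ for each pair swapped by $\pi_j$. Add $y_{|j|}$ to the cluster $X_j\cup X_0$, and add every other test vertex $y_d$ to $X_d\cup X_{-d}$. Leave the masking vertices as singletons. There are three kinds of vertices:

- The disagreements of $(i,a)\in U$ lie in $X_i\cup(I\times\{a\})\cup Y$.
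- By (4.2), the disagreements of a test vertex lie in the union of one block and $Y$.
- The disagreements of a masking vertex lie in the union of one small set and $Y$.

Each of these sets has at most $b+m+|Y|\le\phi$ elements. Finally, $|N[x]|\le b+m+|Y|\le\phi$ for $x\in U$, and $|N[y]|\le3b+|Y|\le3\phi$ for $y\in Y$. □

## 7 No Common Clustering

Fix a clustering $\mathcal C$ of $U\cup Y$, and let $\mu=4b/k$. Call $j\in J$ *good* if $\mathrm{obj}(\mathcal C)<3b-\mu$ in $G_j$. For $d\in[k]$, let $A_d=C_{y_d}\cap U$. In $G_j$ we have
$$\rho_{\mathcal C}(y_d)\ge|\pi_j(T_d)\Delta A_d|=3b-|A_d\cap\pi_j(T_d)|+|A_d\setminus\pi_j(T_d)|.$$
So every good $j$ and every $d\in[k]$ satisfy
$$|A_d\cap\pi_j(T_d)|-|A_d\setminus\pi_j(T_d)|>\mu.\tag{7.1}$$
Let $D$ be the set of $d\in[k]$ such that both $d$ and $-d$ are good.

**Lemma 7.1.** *If $d\in D$, then $|A_d\cap(X_0\cup X_\infty)|>\mu$.*

*Proof.* Let $a_i=|A_d\cap X_i|$. Applying (7.1) and (4.2) with $j=d$ and with $j=-d$ gives
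$$a_0+a_\infty+a_d-a_{-d}>\mu,\qquad a_0+a_\infty+a_{-d}-a_d>\mu.$$
Adding the two inequalities proves the lemma. □

**Lemma 7.2.** *If $d,e\in D$ are distinct, then $y_d$ and $y_e$ lie in different clusters.*

*Proof.* Suppose otherwise, and let $A=A_d=A_e$. By (7.1) for $y_d$ with $j=d$, more than half of $A$ lies in $X_d\cup X_0\cup X_\infty$. By (7.1) for $y_e$ with $j=-d$, more than half of $A$ lies in $X_{-d}\cup X_e\cup X_{-e}$. These two sets are disjoint, which is a contradiction. □

**Theorem 7.1.** *At most three quarters of the indices $j\in J$ are good.*

*Proof.* By Lemma 7.2, the sets $A_d$ with $d\in D$ are disjoint. Lemma 7.1 then gives $|D|\mu\le|X_0\cup X_\infty|=2b$, so $|D|\le k/2$. The number of good indices is at most $k+|D|\le3k/2$, and $|J|=2k$. □

## 8 Algorithm

We now match the lower bound, up to an additive error, using overlaps alone. For a coloring $\chi:K\to\{-1,1\}$ and $S\subseteq K$, write $\chi(S)=\sum_{x\in S}\chi(x)$. Define
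$$\mathrm{disc}(\chi)=\max\Big(|\chi(K)|,\ \max_{w\in K}|\chi(N[w]\cap K)|\Big).$$

**Algorithm 1**

```
function ClusterFromOverlaps(V, ov, φ)
    W ← V
    while W contains a vertex u ∈ V_high do
        K ← {w ∈ W : |N[u] Δ N[w]| ≤ 2φ}
        W ← W \ K
        if |K| > 4φ then
            output K as a cluster
        else
            χ ← Split(K)
            output each nonempty color class of χ as a cluster
        end if
    end while
    output each vertex of W as a singleton
end function
```

We call $u$ the *pivot* and $K$ its *candidate set*. Section 10 gives two versions of Split.

**Theorem 8.1.** *Suppose that $OPT\le\phi$. Algorithm 1 can be implemented in polynomial time as*

*(a) a deterministic 4-overlap algorithm with $\mathrm{obj}(\mathcal C)\le3\phi+7\phi^{3/4}$, or*

*(b) a randomized 2-overlap algorithm with $\mathrm{obj}(\mathcal C)\le3\phi+6\sqrt{\phi\ln(2n)}$ with probability at least $1-1/n$.*

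*Proof.* Let $\mathcal C^*$ be an optimal clustering. The next two sections establish the following statements.

1. (Candidate Sets). If $|K|>4\phi$, then $K$ is a cluster of $\mathcal C^*$. Otherwise, every $w\in K$ satisfies $|N[w]\setminus K|+|K|/2\le3\phi$.
2. (Balanced Splitting). Using overlaps of at most four vertices, Split can deterministically achieve $\mathrm{disc}(\chi)\le(288\phi^3)^{1/4}$. Uniformly random colorings achieve $\mathrm{disc}(\chi)\le4\sqrt{\phi\ln(2n)}$ in all calls, with probability at least $1-1/n$.

A vertex left in $W$ has fewer than $3\phi$ disagreements. A vertex in a candidate set with $|K|>4\phi$ has at most $\phi$. Otherwise, let $w$ lie in the color class $H$ of a split set $K$. For every $S\subseteq K$, we have $|S\cap H|=(|S|+\chi(w)\chi(S))/2$. Therefore
$$\begin{aligned}
\rho_{\mathcal C}(w)&=|N[w]|+|H|-2|N[w]\cap H|\\
&=|N[w]\setminus K|+\frac{|K|}2+\chi(w)\Big(\frac{\chi(K)}2-\chi(N[w]\cap K)\Big)\\
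&\le3\phi+\tfrac32\,\mathrm{disc}(\chi).
\end{aligned}$$
Both bounds follow, since $\frac32\cdot288^{1/4}<7$. The runtime is analyzed in Section 11. □

## 9 Candidate Sets

Throughout this section, $\mathrm{obj}(\mathcal C^*)\le\phi$. Part (a) of the next lemma appears in [11]. Part (b) is the no-stealing property of [14, 5], for which we give a short proof.

**Lemma 9.1.** *(a) Two vertices in the same cluster of $\mathcal C^*$ are similar. (b) If $u,u'\in V_{high}$ lie in different clusters of $\mathcal C^*$, then no $w\in C_u^*$ is similar to $u'$.*

*Proof.* Part (a) is the triangle inequality through the common cluster. For (b), note that
$$|C^*_u|\ge|N[u]|-\phi>2\phi,\tag{9.1}$$
and likewise for $u'$. The two clusters are disjoint, so
$$|N[w]\Delta N[u']|\ge|C^*_u|+|C^*_{u'}|-2\phi>2\phi.\qquad\square$$

**Lemma 9.2.** *The candidate set $K$ of a pivot $u$ contains $C^*_u$.*

*Proof.* We use induction on the iterations. Each earlier pivot $u'$ removed all of $C^*_{u'}$ from $W$, so $u\notin C^*_{u'}$. By Lemma 9.1(b), no vertex of $C^*_u$ has been removed. By Lemma 9.1(a), all of them enter $K$. □

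**Lemma 9.3.** *Let $K$ be the candidate set of $u$. If $w\in K\setminus C^*_u$, then $|K\cup N[w]|\le4\phi$.*

*Proof.* Let $B_0=C^*_u,B_1,\dots,B_p$ be the clusters of $\mathcal C^*$ that meet $K$, with $w\in B_1$. In particular, $p\ge1$. Enlarge $B_1$ by adding every vertex of $N[w]$ that lies in none of these clusters. The sets $B_i$ remain disjoint, they now cover $K\cup N[w]$, and $|N[w]\Delta B_1|\le\phi$ still holds.

Let $T=N[u]$, so that $|T\Delta B_0|\le\phi$. For $i\ge1$, the set $B_i$ is within distance $\phi$ of the neighborhood of a vertex similar to $u$. Hence $|T\Delta B_i|\le3\phi$. Summing the identity $|B_i|=2|B_i\cap T|-|T|+|T\Delta B_i|$ gives
$$\begin{aligned}
|K\cup N[w]|&\le2|T|-(p+1)|T|+\phi+3p\phi&&\text{the }B_i\text{ are disjoint}\\
&=4\phi-(p-1)(|T|-3\phi)\\
&\le4\phi&&p\ge1,\ u\in V_{high}.\qquad\square
\end{aligned}$$

**Theorem 9.1.** *Let $K$ be the candidate set of $u$. If $|K|>4\phi$, then $K=C^*_u$. Otherwise, every $w\in K$ satisfies $|N[w]\setminus K|+|K|/2\le3\phi$.*

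*Proof.* The first claim follows from Lemmas 9.2 and 9.3. Suppose that $|K|\le4\phi$. If $w\in C^*_u$, then $|N[w]\setminus K|\le|N[w]\setminus C^*_u|\le\phi$, and we are done. If $w\notin C^*_u$, then
$$|N[w]\setminus K|+|K|/2=|K\cup N[w]|-|K|/2\le4\phi-\phi,$$
by Lemma 9.3 and because $|K|\ge|C^*_u|>2\phi$. □

**Remark.** For small $\phi$, the additive terms in Theorem 8.1 are significant. The same lemmas give a deterministic 2-overlap algorithm with objective value at most $7\phi/2$ for every $\phi\ge OPT$. Use only pivots with $|N[u]|>7\phi/2$, and never split.

Singletons then cost at most $7\phi/2$, and vertices of a set $K=C^*_u$ cost at most $\phi$. If $K\ne C^*_u$, then $|K\setminus C^*_u|<2\phi$ by Lemma 9.3 and (9.1), so members of $C_u^*$ cost less than $3\phi$. Any other $w\in K$ has
$$|N[w]\cap K|\ge|N[u]\cap C^*_u|-2\phi\ge|N[u]|-3\phi>\phi/2,$$
so $|N[w]\Delta K|<7\phi/2$ by Lemma 9.3. We leave open whether overlaps alone give exactly $3\phi$ for every $\phi$.

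## 10 Balanced Splitting

Split must balance the sets $N[w]\cap K$ without knowing their elements. A random coloring does this. For the deterministic version we use the moment method for discrepancy, as in Berger and Rompel [4]. It applies here because the symmetry of adjacency makes the required moment a function of the overlaps.

**Theorem 10.1.** *Suppose that $OPT\le\phi$.*

*(a) For a candidate set with $|K|\le4\phi$, a coloring with $\mathrm{disc}(\chi)\le(288\phi^3)^{1/4}$ can be found deterministically from the overlaps of at most four vertices.*

*(b) With probability at least $1-1/n$, uniformly random colorings satisfy $\mathrm{disc}(\chi)\le4\sqrt{\phi\ln(2n)}$ in all calls to Split.*

*Proof.* For (a), define
$$\Psi(\chi)=\chi(K)^4+\sum_{w\in V}\chi(N[w]\cap K)^4,$$
so that $\mathrm{disc}(\chi)^4\le\Psi(\chi)$. Since $x\in N[w]$ exactly when $w\in N[x]$, expanding the powers gives
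$$\Psi(\chi)=\sum_{x_1,\dots,x_4\in K}\big(1+\mathrm{ov}(\{x_1,\dots,x_4\})\big)\,\chi(x_1)\chi(x_2)\chi(x_3)\chi(x_4).\tag{10.1}$$
The algorithm knows every coefficient of this polynomial.

By Theorem 9.1, each $x\in K$ has $|N[x]|\le3\phi+|K|/2\le5\phi$. Thus
$$\sum_{w\in V}|N[w]\cap K|^2\le|K|\sum_{w\in V}|N[w]\cap K|=|K|\sum_{x\in K}|N[x]|\le80\phi^3.$$
A uniformly random coloring has $\mathbb E[\chi(S)^4]\le3|S|^2$ for every $S\subseteq K$. Hence
$$\mathbb E[\Psi]\le3(16\phi^2+80\phi^3)\le288\phi^3.$$
Fix the colors one at a time, always choosing a value that does not increase the conditional expectation of (10.1). The final coloring has $\Psi(\chi)\le288\phi^3$.

For (b), the candidate sets are disjoint and do not depend on the colorings. So at most $2n$ fixed sets $S$ must be balanced in total, each of size at most $4\phi$. Hoeffding's inequality gives
$$\Pr[|\chi(S)|>\tau]\le2e^{-\tau^2/(8\phi)}.$$
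For $\tau=4\sqrt{\phi\ln(2n)}$ this equals $1/(2n^2)$, and a union bound finishes the proof. □

## 11 Runtime Analysis

We count each overlap lookup and arithmetic operation as one step. Since
$$|N[u]\Delta N[w]|=\mathrm{ov}(\{u\})+\mathrm{ov}(\{w\})-2\,\mathrm{ov}(\{u,w\}),$$
each candidate set is found in $O(n)$ time. Each has more than $2\phi$ vertices, so there are at most $n/(2\phi)$ iterations. Random splitting takes $O(n)$ time in total. The randomized version therefore runs in $O(n+n^2/\phi)$ time.

In the deterministic version, a conditional expectation of (10.1) is computed term by term in $O(|K|^4)$ time. One call to Split thus takes $O(|K|^5)=O(|K|\phi^4)$ time. Since the candidate sets are disjoint, the total runtime is $O(n^2/\phi+n\phi^4)$.
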